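# Nonmonotone Steplengths without Line Search Make Six Conjugate Gradient Methods Globally Convergent for $LC^1$ Functions with a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Chen asked for one steplength formula, free of line search, that makes all six classical conjugate gradient methods globally convergent. We answer this question for a general, not necessarily convex, $LC^1$ function with a bounded level set and a known Lipschitz constant. Global convergence means $\liminf\|g_k\|=0$. Steplengths may be negative, and a method is restarted only when its direction is undefined or zero. There are three results. (1) A closed-form, nonmonotone formula with one random number per iteration makes the HS method converge with probability one. It makes the CD, FR, PRP, LS and DY methods converge for every outcome. (2) With any deterministic monotone rule that takes nonzero steps, the HS method fails on some convex function of two variables. (3) A deterministic nonmonotone rule with memory, which uses one gradient per iteration and no function values, makes all six methods converge.

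**Keywords** unconstrained optimization; conjugate gradient method; Hestenes-Stiefel method; steplength formula; global convergence

**MR(2010) Subject Classification** 90C30; 65K05

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$
Write $f_k=f(x_k)$, $g_k=g(x_k)=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method is an iteration
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.3}$$
The six classical choices of the parameter are
$$\beta_{k+1}^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\tag{1.4}$$
$$\beta_{k+1}^{LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad \beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.\tag{1.5}$$
They define the conjugate descent, Fletcher-Reeves, Dai-Yuan, Liu-Storey, Polak-Ribière-Polyak and Hestenes-Stiefel methods. If a denominator vanishes, or if (1.3) gives $d_{k+1}=0$, we put $\beta_{k+1}=0$. Some such convention is unavoidable: for $n=1$ the HS formula gives $d_2=0$ whenever it is defined.

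A method is *without line search* if $\alpha_k$ is fixed before any further point is evaluated. Sun and Zhang [2] studied the formula
$$\alpha_k=-\frac{\delta g_k^Td_k}{d_k^TQ_kd_k},\tag{1.6}$$
where the $Q_k$ are positive definite matrices. They proved convergence of the PRP and CD methods for general $LC^1$ functions, and of the FR, HS and DY methods for strongly convex ones. Later work treated parametric families [3, 6], longer steps [4] and constant steps [5]. Chen and Chen [1] proposed
$$\alpha_k=-\frac{\delta g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}.\tag{1.7}$$
Their theorems cover the CD, FR, PRP and LS methods for $LC^1$ functions with a bounded level set, and the DY method for strongly convex functions. They do not cover the HS method, and [1] ends by asking for a formula that works for all six.

The HS method is troublesome even with a line search. It can fail on nonconvex functions when every step is a local minimizer along the line (Powell [7]), and under strong Wolfe conditions with arbitrary constants (Diao [8], with unbounded level sets). The standard positive result, due to Gilbert and Nocedal [9], replaces $\beta_k^{HS}$ by $\max\{\beta_k^{HS},0\}$ and requires a Wolfe search with sufficient descent. We know of no published convergence theorem for the HS method on general nonconvex functions without line search.

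In Section 2 we answer the question of [1] under the weaker of the two hypotheses used there. Our formula adds a random term to (1.6) with $Q_k=I$, and it needs the value $f_k$ at each iterate. The result for the HS method holds with probability one. It extends to a class that contains the Dai-Liao methods [10], with no sign restriction on $\beta_k$.

Section 3 concerns deterministic rules. No monotone one with nonzero steps works for the HS method, even on convex functions, so the HS method cannot be added to the nonconvex theorem of [1]. On the other hand, a nonmonotone rule with memory works for all six methods.

Several ideas are borrowed. The recursions for the FR and DY methods come from [11] and [12]. The contradiction between slowly turning directions and a bounded level set goes back to [9]. Reference values are standard in nonmonotone line searches [13]. Estimating a change of $f$ by the gradient at a random point of a segment is familiar from nonsmooth optimization [14]. The negative result combines convex interpolation [15] with a resisting oracle [16].

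## 2. Analysis of global convergence

We use the hypothesis of [1] for general functions.

**Assumption 2.1** The function $f$ is continuous and the level set $\mathcal L=\{x: f(x)\le f_1\}$ is bounded. Moreover, $f$ is $LC^1$ on an open set $\mathcal N\supset\mathcal L$, that is, $\|g(x)-g(x')\|\le\mu\|x-x'\|$ for all $x,x'\in\mathcal N$.

**Remark 2.2** The set $\mathcal L$ is compact, so $g$ is bounded on it. Let $\Lambda$ be its diameter and let $f_*=\min f$. Any upper bound for the Lipschitz constant can serve as $\mu$. We assume that $g_1\ne0$, and we fix $0<\delta\le1/(4\mu)$.

Let $\sigma_k=1$ if $g_k^Td_k\le0$, and $\sigma_k=-1$ otherwise. Put
$$u_k=\sigma_k\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Tu_k=\frac{|g_k^Td_k|}{\|d_k\|}.$$
Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[-1,2]$. The new steplength formula is
$$\alpha_k=-\frac{\delta g_k^Td_k}{\|d_k\|^2}+\sigma_k\xi_k\frac{\sqrt{\delta(R_k-f_k)}}{4\|d_k\|},\tag{2.1}$$
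where
$$R_1=f_1,\qquad R_{k+1}=\min\Big\{R_k-\frac\delta4a_k^2,\ \ f_{k+1}+\frac{\delta}{625}\|g_{k+1}\|^2\Big\}.\tag{2.2}$$
We abbreviate
$$B_k=R_k-f_k,\qquad \tilde B_{k+1}=R_k-\frac\delta4a_k^2-f_{k+1},\qquad r_k=\frac14\sqrt{\delta B_k}.$$
Then
$$s_k=t_ku_k,\qquad t_k=\delta a_k+\xi_kr_k,\qquad B_{k+1}=\min\Big\{\tilde B_{k+1},\frac{\delta\|g_{k+1}\|^2}{625}\Big\}.$$
Thus $B_k$ is a reserve, earned by earlier descent, which pays for the random part of the step. The main task is to show that the HS method does not exhaust this reserve while the gradients stay away from zero.

**Definition 2.3** A method (1.3) is of *HS type* if $\beta_{k+1}$ is a Borel function of the data computed so far and
$$|\beta_{k+1}d_k^Ty_k|\le\mu\|g_{k+1}\|\|s_k\|\quad\text{for all }k.\tag{2.3}$$

Our iterates will stay in $\mathcal L$, so (2.3) holds for the HS method and whenever $|\beta_k|\le|\beta_k^{HS}|$. It also holds for the Dai-Liao parameter $g_{k+1}^T(y_k-\vartheta s_k)/d_k^Ty_k$, once $\mu$ is increased by $|\vartheta|$.

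**Lemma 2.4** *Suppose that Assumption 2.1 holds. Let $x\in\mathcal L$ and*
$$P(z)=f(x)+g(x)^T(z-x)+\frac1{2\delta}\|z-x\|^2.$$
*If $P(z)\le f_1$, then $[x,z]\subset\mathcal L$ and $f(z)\le P(z)$.*

**Proof** By convexity, $P\le f_1$ on $[x,z]$. Since $\mu\le1/\delta$, we have $f\le P$ on every initial piece of $[x,z]$ that lies in $\mathcal N$. Hence every such piece lies in $\mathcal L$. As $\mathcal L$ is closed and $\mathcal N$ is open, the longest initial piece in $\mathcal L$ is the whole segment. □

**Lemma 2.5** *Suppose that Assumption 2.1 holds and that $x_k$ is given by (1.2), (1.3) and (2.1), with arbitrary $\beta_k$ and arbitrary $\xi_k\in[-1,2]$. Then, for all $k\geq1$, we have $[x_k,x_{k+1}]\subset\mathcal L$, $g_k\neq0$, $B_{k+1}>0$, and*
$$r_k\le\frac{\delta\|g_k\|}{100},\qquad \|y_k\|\le\mu\|s_k\|\le\frac{a_k}4+\frac{\|g_k\|}{200}\le\frac{\|g_k\|}3,\tag{2.4}$$
$$\tilde B_{k+1}\ge\frac78B_k+\frac\delta4a_k^2.\tag{2.5}$$
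*Furthermore,*
$$\sum_{k\ge1}a_k^2\le\frac{4(f_1-f_*)}{\delta}.\tag{2.6}$$

**Proof** Assume inductively that $f_k\le R_k\le f_1$ and $g_k\ne0$. We have
$$f_k-a_kt_k+\frac{t_k^2}{2\delta}=f_k-\frac\delta2a_k^2+\frac{\xi_k^2r_k^2}{2\delta}\le f_k-\frac\delta2a_k^2+\frac{B_k}8\le f_1.$$
Lemma 2.4 gives $[x_k,x_{k+1}]\subset\mathcal L$ and
$$f_{k+1}\le f_k-\frac\delta2a_k^2+\frac{B_k}8,\tag{2.7}$$
which is (2.5). The bounds $B_k\le\delta\|g_k\|^2/625$ and $\mu\delta\le1/4$ give (2.4), and so $g_{k+1}\ne0$.

The right side of (2.5) is positive, because $a_1>0$ and, by induction, $B_k>0$ for $k\ge2$. Thus $B_{k+1}>0$, and the induction is complete. Finally, (2.6) follows from $f_*\le R_{k+1}\le R_k-\delta a_k^2/4$. □

The next lemma is the only place where (2.3) is used. It says that curvature met along $d_k$ must show up as slope along $d_k$ or $d_{k+1}$.

**Lemma 2.6** *Suppose that Assumption 2.1 holds. Consider a method of HS type, with any steplength, such that $x_k,x_{k+1}\in\mathcal L$ and $g_{k+1}\ne0$. Put $\epsilon=\mu\|s_k\|/\|g_{k+1}\|$. Then*
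$$(1-\epsilon)|u_k^Ty_k|\le\epsilon(a_k+2a_{k+1}).\tag{2.8}$$
*In particular, if the steplength is (2.1) and $a_k\le\|g_k\|/25$, then*
$$|u_k^Ty_k|\le\frac{a_k+2a_{k+1}}{64}.\tag{2.9}$$

**Proof** Write $h=u_k^Ty_k$ and $d_{k+1}=-g_{k+1}+bu_k$. Then $|h|\le\epsilon\|g_{k+1}\|$, and (2.3) says that $|bh|\le\epsilon\|g_{k+1}\|^2$. Since $g_{k+1}^Tu_k=h-a_k$,
$$\|g_{k+1}\|^2=-g_{k+1}^Td_{k+1}+b(h-a_k)\le a_{k+1}(\|g_{k+1}\|+|b|)+|b|(|h|+a_k).$$
Multiplying by $|h|/\|g_{k+1}\|^2$, we get $|h|\le\epsilon(2a_{k+1}+|h|+a_k)$. This is (2.8).

In the particular case, (2.4) gives $\mu\|s_k\|\le3\|g_k\|/200$. Hence $\epsilon\le3/197\le1/65$, and (2.9) follows. □

Let $\mathbb E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. These numbers determine $x_k$, $d_k$ and $R_k$. For $k\ge2$ put
$$q_k=\frac{\delta a_k}{r_k},\qquad m_k=\min\Big\{\frac{q_k}{64},1\Big\}.$$

**Lemma 2.7** *Suppose that Assumption 2.1 holds and that $x_k$ is given by a method of HS type with (2.1). Then, for $k\ge2$,*
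$$\mathbb E_k\Big[\ln\frac{\tilde B_{k+1}}{B_k}+m_{k+1}\Big]\ge m_k.\tag{2.10}$$

**Proof** We drop the index $k$ from $a_k,r_k,q_k,\xi_k,B_k$, and write $\tilde B=\tilde B_{k+1}$. Note that $B=16r^2/\delta$.

If $q\ge4$, then (2.5) gives
$$\frac{\tilde B}B\ge\frac78+\frac{q^2}{64}\ge1+\frac q{32}\ge1+2m_k.$$
Since $\ln(1+2m)\ge m$ on $[0,1]$, (2.10) holds.

Now let $q<4$. Then $a\le\|g_k\|/25$ by (2.4). Conditionally, $t_k$ is uniform on $I=[\delta a-r,\delta a+2r]$, and $|t_k|\le6r$. Put $h(t)=u_k^T(g(x_k+tu_k)-g_k)$. Lemma 2.5 applies to every value of $\xi$, so $|h(t)|\le\mu|t|$ on the convex hull of $I\cup\{0\}$. Define
$$\bar h=\frac\delta r\,\mathbb E_k|h(t_k)|=\frac{\delta}{3r^2}\int_I|h(t)|\,dt.$$
Both $\delta a$ and $t_k$ lie in $I$. Therefore
$$f_k-f_{k+1}=at_k-\int_0^{\delta a}h(t)\,dt-\int_{\delta a}^{t_k}h(t)\,dt\ge\frac78\delta a^2+ar\xi-\frac{3r^2}{\delta}\bar h .$$
Since $\tilde B=B+f_k-f_{k+1}-\delta a^2/4$, this yields
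$$\frac{\tilde B}B+\frac3{16}\bar h\ge1+\frac{q\xi}{16}+\frac{5q^2}{128}\ge e^{q\xi/16}.$$
The last step uses $e^v\le1+v+v^2$ for $|v|\le1$, together with $(q\xi/16)^2\le q^2/64$. Take logarithms and use $\tilde B/B\ge7/8$ to get $q\xi/16\le\ln(\tilde B/B)+\bar h/4$. As $\mathbb E_k\xi=1/2$,
$$\mathbb E_k\ln\frac{\tilde B}B\ge\frac q{32}-\frac{\bar h}4.\tag{2.11}$$

It remains to bound $\bar h$. We have
$$B_{k+1}\le B+a|t_k|+\frac\mu2t_k^2\le B+\frac{57r^2}{2\delta}\le4B,$$
so $r_{k+1}\le2r$. By (2.9) and $|h(t_k)|\le6\mu r$,
$$\frac\delta r|h(t_k)|\le\min\Big\{\frac q{64}+\frac{q_{k+1}}{16},\ \frac32\Big\}\le\frac q{64}+4m_{k+1}.$$
Thus $\bar h/4\le q/256+\mathbb E_km_{k+1}$. Substituting this in (2.11) proves (2.10). □

**Lemma 2.8** *Under the hypotheses of Lemma 2.7, with probability one, $\inf_k\|g_k\|>0$ implies $\inf_{k\ge2}r_k>0$.*

**Proof** Fix $\gamma>0$ and put $b=\delta\gamma^2/2500$. Let $\kappa$ be the first $k\ge2$ with $\|g_k\|<\gamma$, or $\infty$ if there is none.

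Let $2\le k<\kappa$. By (2.4), $\|g_{k+1}\|\ge\gamma/2$. Hence either $B_{k+1}=\tilde B_{k+1}$ or $B_{k+1}\ge b$. In both cases
$$\ln\tilde B_{k+1}-\ln B_{k+1}\le\frac{\tilde B_{k+1}-B_{k+1}}b\le\frac{R_k-R_{k+1}}b.$$
Put
$$W_k=-\ln B_k-m_k+\frac{R_k}b.$$
The last inequality and (2.10) show that $W_{\min\{k,\kappa\}}$, $k\ge2$, is a supermartingale. Its first term is a constant, because $r_1=0$. It is bounded below, because $B_k\le f_1-f_*$, $m_k\le1$ and $R_k\ge f_*$.

A supermartingale that is bounded below converges almost surely to a finite limit. So $-\ln B_k$ is almost surely bounded above on the event $\{\kappa=\infty\}$. Taking $\gamma=1,1/2,1/3,\dots$ completes the proof. □

**Theorem 2.9** *Suppose that Assumption 2.1 holds, that $0<\delta\le1/(4\mu)$, and that $x_k$ is given by (1.2), (1.3) and (2.1). Then the HS method, and every method of HS type, satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0\tag{2.12}$$
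*with probability one.*

**Proof** Define signs $\eta_k$ and vectors $v_k=\eta_ku_k$ as follows. Let $\eta_1=1$. Let $\eta_{k+1}=1$ if $u_{k+1}^Tv_k\ge0$, and $\eta_{k+1}=-1$ otherwise. Then $v_{k+1}^Tv_k\ge0$.

The sign $\eta_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. Hence the event $\{1/2\le\eta_k\xi_k\le1\}$ has conditional probability $1/6$, and these events are independent. With probability one, therefore, for every $N$ there are infinitely many $k$ such that
$$\eta_j\xi_j\ge\frac12\qquad(k\le j<k+N).\tag{2.13}$$
Fix an outcome for which this and Lemma 2.8 hold, and suppose that (2.12) fails. No $g_k$ vanishes, so $\inf\|g_k\|>0$. Thus $r_k\ge r_*>0$ for $k\ge2$.

By (2.6), $a_k\to0$. So (2.9) applies for large $k$ and gives $u_k^Ty_k\to0$. Consequently, $g_{k+1}^Tv_k\to0$ and $g_{k+1}^Tv_{k+1}\to0$. The unit vectors $v_k$ and $v_{k+1}$ thus differ by $o(1)$ from their projections onto $g_{k+1}^\perp$. By (1.3), these projections are parallel. Since $v_{k+1}^Tv_k\ge0$, we conclude that
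$$\|v_{k+1}-v_k\|\to0 .$$

Fix $N>2\Lambda/r_*$, and let $k\to\infty$ through indices satisfying (2.13). The $r_j$ are bounded, so
$$\Lambda\ge v_k^T(x_{k+N}-x_k)=\sum_{j=k}^{k+N-1}(\eta_j\delta a_j+\eta_j\xi_jr_j)\,v_k^Tv_j\ge\frac{Nr_*}2-o(1).$$
This is a contradiction. □

**Theorem 2.10** *Suppose that Assumption 2.1 holds, that $0<\delta\le1/(4\mu)$, and that $x_k$ is given by (1.2), (1.3) and (2.1). Then the following hold for every sequence $\xi_k\in[-1,2]$.*

*(1) The CD, PRP and LS methods satisfy $a_k\ge\|g_k\|/\sqrt2$ and*
$$\sum_{k\ge1}\|g_k\|^2\le\frac{8(f_1-f_*)}\delta .$$
*In particular, $\|g_k\|\to0$ and $\min_{i\le k}\|g_i\|=O(k^{-1/2})$.*

*(2) The DY method, the FR method, and every method with $|\beta_k|\le\beta_k^{FR}$ satisfy (2.12).*

**Proof** (1) By (2.6), it suffices to show that the angle between $d_k$ and $-g_k$ is at most $\pi/4$. We use induction and the bound $\|y_k\|\le\|g_k\|/3$.

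Put $\omega_k=\|d_k+g_k\|/\|g_k\|$, so that $\omega_1=0$. If $\omega_k\le1/2$, the angle is at most $\pi/6$. For the PRP and LS methods we then have, respectively,
$$\omega_{k+1}\le\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\le\frac{1+\omega_k}3\le\frac12,\qquad \omega_{k+1}\le\frac{\|y_k\|}{a_k}\le\frac2{3\sqrt3}<\frac12 .$$

For the CD method, suppose that the angle at step $k$ is at most $\pi/4$. The direction $d_{k+1}$ is a positive multiple of $u_k-a_kg_{k+1}/\|g_{k+1}\|^2$. The component of this vector along $-g_{k+1}$ is
$$\frac{2a_k-u_k^Ty_k}{\|g_{k+1}\|}\ge\Big(\sqrt2-\frac13\Big)\frac{\|g_k\|}{\|g_{k+1}\|}.$$
Its component orthogonal to $g_{k+1}$ has length
$$\frac{\|(I-u_ku_k^T)g_{k+1}\|}{\|g_{k+1}\|}\le\Big(\frac1{\sqrt2}+\frac13\Big)\frac{\|g_k\|}{\|g_{k+1}\|},$$
which is smaller. This proves (1).

(2) Suppose that (2.12) fails. Then $\|g_k\|\ge\gamma>0$ for all $k$.

For the DY method, assume that $a_k>0$ and that no restart occurs at step $k+1$. Then $\psi:=g_{k+1}^Td_{k+1}=\beta_{k+1}g_k^Td_k\ne0$. Take squared norms in $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ and divide by $\psi^2$:
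$$\frac1{a_{k+1}^2}=\frac1{a_k^2}-\frac2\psi-\frac{\|g_{k+1}\|^2}{\psi^2}\le\frac1{a_k^2}+\frac1{\|g_{k+1}\|^2}.$$
After a restart the same bound holds, because $a_{k+1}=\|g_{k+1}\|$. Hence
$$a_k^{-2}\le\sum_{i\le k}\|g_i\|^{-2}.\tag{2.14}$$
So $a_k^2\ge\gamma^2/k$, which contradicts (2.6).

Next let $|\beta_k|\le\beta_k^{FR}$. Put $D_k=d_k/\|g_k\|^2$ and $c_k=-g_k^TD_k$. By (1.3), $\big\|D_{k+1}+g_{k+1}/\|g_{k+1}\|^2\big\|\le\|D_k\|$. Squaring and summing gives
$$\|D_k\|^2\le\sum_{i\le k}\frac{2c_i-1}{\|g_i\|^2}\le S_k:=\sum_{i\le k}\frac{c_i^2}{\|g_i\|^2}.\tag{2.15}$$
If $S_k$ were bounded, then $c_i\to0$, and the middle expression would tend to $-\infty$. Hence $S_k\to\infty$. Now
$$a_k^2=\frac{c_k^2}{\|D_k\|^2}\ge\gamma^2\,\frac{S_k-S_{k-1}}{S_k}.$$
Thus $\sum_{j<k\le l}a_k^2\ge\gamma^2(1-S_j/S_l)$. Every tail of $\sum a_k^2$ is therefore at least $\gamma^2$, which contradicts (2.6). □

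**Remark 2.11** By (2.7), $f$ can increase only at a step with $a_k<\|g_k\|/50$. Also, $R_k$ is nonincreasing and $f_k\le R_k\le f_k+\delta\|g_k\|^2/625$. So if $f$ is convex, (2.12) implies $R_k\to f_*$, and hence $f_k\to f_*$.

## 3. Analysis of deterministic steplengths

A *deterministic rule* computes $\alpha_k$ from $\mu$ and the data $x_i,f_i,g_i,d_i$ with $i\le k$. We require that $\alpha_k\ne0$ whenever $g_k^Td_k\ne0$. Without this requirement a rule could force restarts by null steps, and so turn the HS method into steepest descent.

Let $\mathcal C_\mu$ be the class of convex functions on $\mathbb R^2$ with bounded level sets and a $\mu$-Lipschitz gradient. We call a rule *monotone* if the HS method with this rule satisfies $f_{k+1}\le f_k$ for all $k$, all $f\in\mathcal C_\mu$ and all $x_1$. For $\delta<1/\mu$, both (1.7) and (1.6) with $Q_k=I$ are monotone.

For triples $Z=(x,\varphi,g)$ and $Z'=(x',\varphi',g')$ in $\mathbb R^2\times\mathbb R\times\mathbb R^2$, put
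$$Q(Z,Z')=\varphi'-\varphi-g^T(x'-x)-\frac{\|g'-g\|^2}{2\mu}.$$
The following is the interpolation criterion of [15]. We include a proof because we need infinite families and bounded level sets.

**Lemma 3.1** *Let $Z_i=(x_i,f_i,g_i)$ be a bounded family with $Q(Z_i,Z_j)\ge0$ for all $i,j$. Then some $f\in\mathcal C_\mu$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**Proof** Let $\phi_j(v)=x_j^Tv-f_j+\|v-g_j\|^2/(2\mu)$ and $\phi=\sup_j\phi_j$. The function $\phi$ is finite and $1/\mu$-strongly convex. So its conjugate $f=\phi^*$ is convex with a $\mu$-Lipschitz gradient, and $f(x)\ge\|x\|-\max_{\|v\|\le1}\phi(v)$.

We have $\phi_i(g_i)-\phi_j(g_i)=Q(Z_i,Z_j)\ge0$. Therefore $\phi(g_i)=x_i^Tg_i-f_i$ and $x_i\in\partial\phi(g_i)$. These two facts give $\nabla f(x_i)=g_i$ and $f(x_i)=f_i$. □

**Theorem 3.2** *For every monotone deterministic rule there are $f\in\mathcal C_\mu$ and $x_1$ with the following properties. The HS method never restarts, every $d_k$ is a descent direction, and $\|g_k\|\ge1/4$ for all $k$.*

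**Proof** Call a family *strict* if $Q(Z_i,Z_j)>0$ whenever $i\ne j$. For $Z=(x,\varphi,g)$ with $g\ne0$, and with $e=g/\|g\|$, define
$$Z[s]=\Big(x+s,\ \varphi+g^Ts+\frac\mu8(e^Ts)^2,\ g+\frac\mu4(e^Ts)e\Big),$$
$$Z\langle s\rangle=\Big(x+s,\ \varphi+g^Ts+\frac\mu2\|s\|^2,\ g+\mu s\Big).$$
Direct calculation gives
$$Q(Z,Z[s])=Q(Z[s],Z)=\frac{3\mu}{32}(e^Ts)^2,\qquad Q(Z,Z\langle s\rangle)=Q(Z\langle s\rangle,Z)=0.\tag{3.1}$$

We construct triples $Z_k=(x_k,f_k,g_k)$ such that the following holds at each stage $k$. The directions $d_1,\dots,d_k$ are descent directions obtained without restart, the rule returns $\alpha_k>0$, and the family $Z_1,\dots,Z_k,Z_k[s_k]$ is strict. Moreover, the gradient entry $\bar g$ of $Z_k[s_k]$ satisfies $\|\bar g\|\ge1/4+2^{-k-1}$.

Take $x_1=0$, $f_1=0$ and $\|g_1\|=1$. Monotonicity for $g_1^Tx+\mu\|x\|^2/2$ forces $0<\alpha_1\le2/\mu$. With (3.1), this settles stage 1.

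Assume that stage $k$ is complete. By continuity, there are a neighborhood $U$ of $Z_k[s_k]$ and a number $0<\rho\le2^{-k}/\mu$ with this property: for $Z\in U$ and $\|s\|\le\rho$, each of $Z$, $Z[s]$ and $Z\langle s\rangle$ forms a strict family with $Z_1,\dots,Z_k$.

Write $v\wedge w=\det(v,w)$. Let $e=g_k/\|g_k\|$, and let $e^\perp$ be the unit vector with $e\wedge e^\perp=1$. Obtain $Z_{k+1}$ from $Z_k[s_k]$ by replacing $\bar g$ with
$$g_{k+1}=\bar g+\zeta e^\perp,\qquad 0<|\zeta|\le2^{-k},\qquad \zeta\,(\bar g\wedge d_k)\ge0 .$$
Then $\|g_{k+1}\|\ge\|\bar g\|$. For small $|\zeta|$ we have $Z_{k+1}\in U$. We also have $d_k^Ty_k>0$, since this quantity tends to $\mu\alpha_k(e^Td_k)^2/4$ as $\zeta\to0$. Both
$$g_{k+1}\wedge y_k=\zeta\|g_k\|\qquad\text{and}\qquad g_{k+1}\wedge d_k=\bar g\wedge d_k-\zeta e^Td_k$$
are nonzero and have the sign of $\zeta$. By Lagrange's identity,
$$g_{k+1}^Td_{k+1}=-\frac{(g_{k+1}\wedge d_k)(g_{k+1}\wedge y_k)}{d_k^Ty_k}<0 .$$
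Since $d_{k+1}\perp y_k$, we have $a_{k+1}=|\zeta|\|g_k\|/\|y_k\|$. This tends to zero with $\zeta$, because $\|y_k\|\ge\mu|e^Ts_k|/4>0$. Fix $\zeta$ so small that also $a_{k+1}<\mu\rho/2$.

By (3.1) and Lemma 3.1, some $\tilde f\in\mathcal C_\mu$ interpolates $Z_1,\dots,Z_{k+1}$ and $Z_{k+1}\langle\rho u_{k+1}\rangle$. On $\tilde f$ the method reproduces $Z_1,\dots,Z_{k+1}$. Moreover,
$$\tilde f(x_{k+1}+\rho u_{k+1})=f_{k+1}-\rho a_{k+1}+\frac\mu2\rho^2>f_{k+1}.$$
By convexity, $\tilde f(x_{k+1}+tu_{k+1})>f_{k+1}$ for $t\ge\rho$ and for $t<0$. So the rule must return $\alpha_{k+1}>0$ with $\|s_{k+1}\|<\rho$.

The choice of $\rho$ and (3.1) now show that $Z_1,\dots,Z_{k+1},Z_{k+1}[s_{k+1}]$ is strict. The last gradient entry has norm at least $\|\bar g\|-\mu\rho/4\ge1/4+2^{-k-2}$. This completes stage $k+1$.

The steps and the numbers $|\zeta|$ are summable, so the family $\{Z_k\}$ is bounded. Lemma 3.1 provides the required $f$. □

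We now show that a deterministic rule does exist if $f$ is allowed to increase. The rule keeps numbers $F_k$, with $F_1=0$, and the quadratics
$$P_j(x)=F_j+g_j^T(x-x_j)+\frac1{2\delta}\|x-x_j\|^2 .$$
On the line $x_k+\alpha d_k$, the quadratic $P_j$ is minimized at
$$\alpha_{k,j}=-\frac{d_k^T(\delta g_j+x_k-x_j)}{\|d_k\|^2}.$$
Note that $\alpha_{k,k}$ is (2.1) with $\xi_k=0$.

**Rule 3.3** Put $\gamma_k=\min_{i\le k}\|g_i\|$. Take $\alpha_k=\alpha_{k,k}$ and $F_{k+1}=P_k(x_{k+1})$ as long as
$$a_k>0\qquad\text{and}\qquad6\sum_{i\le k}a_i^2\ge\gamma_k^2\ln k.\tag{3.2}$$
Suppose that (3.2) first fails at $k=K$; necessarily $K\ge2$. Put $\Omega=-F_K>0$ and $\tau=1/2$. From then on proceed by *sweeps*, the first of which starts at $K$.

In a sweep that starts at index $m$, put $\Delta=\tau^4$ and $v_m=u_m$. For $k>m$, let $v_k=u_k$ if $u_k^Tv_{k-1}\ge0$, and $v_k=-u_k$ otherwise. At $k=m,m+1,\dots$, carry out the first case that applies.

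(a) If $P_j(x_k+\alpha_{k,j}d_k)\le F_m-\Delta^2$ for some $m\le j\le k$, the sweep *succeeds*. With the least such $j$, take $\alpha_k=\alpha_{k,j}$ and $F_{k+1}=P_j(x_{k+1})$. Start a new sweep at $k+1$.

(b) If $P_k(x_k+\Delta v_k)>F_m+\tau\Omega$ or $(k-m)\Delta>1/\tau$, the sweep *fails*. Halve $\tau$ and start a new sweep at the same index $k$.

(c) Otherwise take $x_{k+1}=x_k+\Delta v_k$ and $F_{k+1}=P_k(x_{k+1})$.

The direction is updated by (1.3) after every step, including the steps in (c). No value of $f$ is computed, and $g$ is evaluated only at the iterates.

Case (b) occurs finitely often at each index, because $P_m(x_m+\Delta u_m)-F_m\le\tau^8/(2\delta)$. No step is null. Indeed, a null step in (a) would give $k>m$ and $P_j(x_k)\le F_m-\Delta^2$. As $P_k(x_k)=P_{k-1}(x_k)$, this would hold with some $j<k$, and (a) would already have applied at $k-1$.

**Theorem 3.4** *Suppose that Assumption 2.1 holds, that $0<\delta\le1/(4\mu)$, and that $x_k$ is given by (1.2), (1.3) and Rule 3.3. Then each of the six methods, and every method of HS type, stays in $\mathcal L$ and either stops at a stationary point or satisfies (2.12).*

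**Proof** If (3.2) never fails, Lemma 2.5 applies with $\xi_k=0$. Then (2.6) gives $\gamma_k\to0$, and (2.12) holds.

This is what happens for the CD, PRP and LS methods by Theorem 2.10(1), and for the DY method by (2.14). For the FR method, $c_{k+1}=1+c_k-y_k^TD_k$ and $|y_k^TD_k|\le|c_k|/4$. Hence $1\le c_{k+1}\le3c_k$. With $\Sigma_i=c_1+\dots+c_i$, (2.15) gives, for $i\le k$,
$$a_i^2\ge\frac{\gamma_k^2c_i}{2\Sigma_i}\ge\frac{\gamma_k^2c_{i+1}}{6\Sigma_i}\ge\frac{\gamma_k^2}6\ln\frac{\Sigma_{i+1}}{\Sigma_i}.$$
Summing over $i$ proves (3.2) for the FR method as well.

It remains to treat a method of HS type that enters the sweeps. By induction, $F_m\le-2\tau\Omega$ at the start of each sweep, and $F_k\le-\tau\Omega$ during it. So all $F_k\le0$. Lemma 2.4 then gives, by induction, $x_k\in\mathcal L$ and $f_k\le f_1+F_k$.

Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Every sweep is finite and $F_k\ge f_*-f_1$. Thus only finitely many sweeps succeed with any given $\tau$, and there are failed sweeps with arbitrarily small $\tau$. We show that this is impossible.

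Take such a sweep, and renumber its indices as $0,\dots,N$, with failure at $N$. The constants $C$ below do not depend on $\tau$ or on the sweep. Put
$$p_i=g_i^Tv_i,\qquad \hat g_i=\frac{g_i}{\|g_i\|^2},\qquad A_k=\Delta\sum_{i\le k}|p_i|,\qquad H_k=F_k-F_0=\Delta\sum_{i<k}p_i+\frac{k\Delta^2}{2\delta}.$$
Case (a) does not apply at any $k\le N$. Taking $j=k$ there gives $H_k-\delta p_k^2/2>-\Delta^2$. Since $H_k\le\tau\Omega$,
$$H_k+\Delta^2>0,\qquad |p_k|\le C\sqrt\tau\qquad(0\le k\le N).\tag{3.3}$$

*First we estimate how the directions turn.* Let
$$w_i=v_i-p_i\hat g_i,\qquad w_i'=v_i-(p_i+v_i^Ty_i)\hat g_{i+1}$$
be the projections of $v_i$ onto $g_i^\perp$ and $g_{i+1}^\perp$. For $i<N$ and small $\tau$, (2.8) gives $|v_i^Ty_i|\le C\Delta(|p_i|+|p_{i+1}|)$. Also $\|\hat g_{i+1}-\hat g_i\|\le C\Delta$. Hence $\|w_i'-w_i\|\le C\Delta(|p_i|+|p_{i+1}|)$.

By (1.3), $w_{i+1}$ is a multiple of $w_i'$. The multiple is positive, because these vectors lie within $C\sqrt\tau$ of $v_{i+1}$ and $v_i$, and $v_{i+1}^Tv_i\ge0$. So the unit vectors $e_i=w_i/\|w_i\|$ satisfy $\|e_{i+1}-e_i\|\le C\Delta(|p_i|+|p_{i+1}|)$. Consequently,
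$$\|e_i-e_k\|\le CA_k\quad(i\le k\le N),\qquad \|v_i-e_i-p_i\hat g_i\|=1-\|w_i\|\le Cp_i^2.\tag{3.4}$$

*Next we bound the uphill slopes.* Let $j<k\le N$ with $\ell=(k-j)\Delta\le1$, and put $M=A_k+\ell|p_k|$. Consider
$$z=x_k-\ell v_k-x_j=\Delta\sum_{i=j}^{k-1}(v_i-v_k).$$
For $j\le i\le k$ we have $\|\hat g_i-\hat g_j\|\le C\ell$. Together with (3.3) and (3.4), this gives
$$\Big\|z-\Big(\Delta\sum_{i=j}^{k-1}p_i-\ell p_k\Big)\hat g_j\Big\|\le C(\ell+\sqrt\tau)M.$$
In particular, $\|z\|\le CM$. Also $\|z\|\le2\ell$, so $\|z\|^2\le C\ell M$. The point $x_k-\ell v_k$ lies on the $k$th search line, and (a) does not apply. Therefore
$$-\Delta^2<P_j(x_k-\ell v_k)-F_0=H_j+g_j^Tz+\frac{\|z\|^2}{2\delta}\le H_k-\ell p_k+C_0(\ell+\sqrt\tau)M\tag{3.5}$$
for a constant $C_0$.

Fix a power of two $\rho\le1$ with $C_0\rho\le1/20$. Let $\tau$ be so small that $C_0\sqrt\tau\le1/20$ and $\Delta\le\rho$. Then $\rho/\Delta$ is an integer, so for $1\le k\le N$ we may take $\ell=\min\{k\Delta,\rho\}$. Define
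$$G_k=\Delta^2+\frac{k\Delta^2}{2\delta}+\Delta\sum_{i<k}\max\{p_i,0\}.$$
By (3.3),
$$0<H_k+\Delta^2=G_k-\Delta\sum_{i<k}\max\{-p_i,0\}.$$
Hence $H_k+\Delta^2\le G_k$ and $A_{k-1}\le2G_k$, and so $M\le2G_k+2\ell|p_k|$. Now (3.5) yields $\max\{p_k,0\}\le3G_k/(2\ell)$. It follows that
$$G_{k+1}\le\Big(1+\frac3{2k}+\frac{3\Delta}{2\rho}\Big)G_k+\frac{\Delta^2}{2\delta}\le\Big(\frac{k+1}k\Big)^{3/2}e^{3\Delta/(2\rho)}G_k+\frac{\Delta^2}{2\delta}.$$
Since $p_0\le0$, we have $G_1\le C\Delta^2$. As $\sum k^{-3/2}<\infty$, the recursion gives $G_k\le C\Delta^2k^{3/2}e^{3k\Delta/(2\rho)}$. Thus
$$G_k\le C\Delta^{1/2}=C\tau^2\qquad\text{if }1\le k\le N+1\text{ and }k\Delta\le\Lambda+2.\tag{3.6}$$

*Finally we exclude both causes of failure.* Suppose that $N\Delta\ge\Lambda+1$, and let $k=\lceil(\Lambda+1)/\Delta\rceil\le N$. By (3.6), $A_{k-1}\le C\tau^2$. By (3.3) and (3.4), $\|v_i-v_0\|\le C\sqrt\tau$ for $i<k$. For small $\tau$ this gives
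$$\|x_k-x_0\|\ge(\Lambda+1)(1-C\sqrt\tau)>\Lambda,$$
which is impossible. So for small $\tau$ we have $N\Delta<\Lambda+1<1/\tau$. By (3.6) we also have
$$P_N(x_N+\Delta v_N)-F_0\le G_{N+1}\le C\tau^2<\tau\Omega .$$
Neither condition in (b) holds at $N$. This contradiction completes the proof. □

## 4. Final remarks

Theorems 2.9 and 2.10 answer the question of [1] with a single formula, and they need no convexity for any of the six methods. Theorem 3.4 shows that the random numbers and the function values can both be avoided. The price is a rule that distinguishes cases and stores the data of the current sweep. By Theorem 3.2, a deterministic rule for the HS method must sometimes let $f$ increase.

These results concern convergence only. We have not optimized the constants, and we make no claim about numerical efficiency. For the HS, FR and DY methods on nonconvex functions we obtain $\liminf\|g_k\|=0$ and not the full limit, and for the HS method we obtain no rate. It would be interesting to know whether some rule without line search gives the HS method a polynomial complexity bound.

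## References

[1] Cuiling CHEN, Yu CHEN. *Global convergence of conjugate gradient methods without line search*. J. Math. Res. Appl., 2018, **38**(5): 541–550.

[2] Jie SUN, Jiapu ZHANG. *Global convergence of conjugate gradient methods without line search*. Ann. Oper. Res., 2001, **103**: 161–173.

[3] Xiongda CHEN, Jie SUN. *Global convergence of a two-parameter family of conjugate gradient methods without line search*. J. Comput. Appl. Math., 2002, **146**(1): 37–45.

[4] C. LABAT, J. IDIER. *Convergence of conjugate gradient methods with a closed-form stepsize formula*. J. Optim. Theory Appl., 2008, **136**(1): 43–60.

[5] Yuhong DAI. *Convergence of conjugate gradient methods with constant stepsizes*. Optim. Methods Softw., 2011, **26**(6): 895–909.

[6] Tiefeng ZHU. *A new two-parameter family of nonlinear conjugate gradient method without line search for unconstrained optimization problem*. Wuhan Univ. J. Nat. Sci., 2024, **29**(5): 403–411.

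[7] M. J. D. POWELL. *Nonconvex minimization calculations and the conjugate gradient method*. Lecture Notes in Math., 1066, Springer, Berlin, 1984, 122–141.

[8] Rui DIAO. *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*. arXiv:2609.09686, 2026.

[9] J. C. GILBERT, J. NOCEDAL. *Global convergence properties of conjugate gradient methods for optimization*. SIAM J. Optim., 1992, **2**(1): 21–42.

[10] Yuhong DAI, Lizhi LIAO. *New conjugacy conditions and related nonlinear conjugate gradient methods*. Appl. Math. Optim., 2001, **43**(1): 87–101.

[11] Yuhong DAI, Jiye HAN, Guanghui LIU, et al. *Convergence properties of nonlinear conjugate gradient methods*. SIAM J. Optim., 1999, **10**(2): 345–358.

[12] Yuhong DAI, Yaxiang YUAN. *A nonlinear conjugate gradient method with a strong global convergence property*. SIAM J. Optim., 1999, **10**(1): 177–182.

[13] L. GRIPPO, F. LAMPARIELLO, S. LUCIDI. *A nonmonotone line search technique for Newton's method*. SIAM J. Numer. Anal., 1986, **23**(4): 707–716.

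[14] Jingzhao ZHANG, Hongzhou LIN, S. JEGELKA, et al. *Complexity of finding stationary points of nonconvex nonsmooth functions*. Proceedings of the 37th International Conference on Machine Learning, 2020.

[15] A. B. TAYLOR, J. M. HENDRICKX, F. GLINEUR. *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*. Math. Program., 2017, **161**: 307–345.

[16] A. S. NEMIROVSKY, D. B. YUDIN. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
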